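# Short regret proofs for adaptive label thresholding in online multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai, Tang and Wang proved regret bounds for two online multi-label algorithms, FALT and SALT, which learn a label threshold together with the label scores. This paper proves both bounds from the definitions, with the same constants and against every comparator. The first observation is that, once the threshold is counted as a label, the subgradient of the loss is the instance times a difference of two probability vectors. This gives the sharp gradient bound without any case distinction. The second is that, for a suitable potential, the two error terms of the adaptive update have a common factor and can be bounded together. Each theorem then follows by summing one displayed line. No summation by parts, duality argument or external lemma is used. A separate example shows that the bound for SALT does not imply sub-linear regret unless the iterates are controlled.

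## 1. Introduction

A photograph, a news article or a piece of music usually deserves several tags at once. A classifier for such data must score the labels and must also decide where the relevant ones end. When examples arrive in a stream, both tasks have to be learnt online.

Zhai, Tang and Wang [1] do this by adding a linear threshold predictor to $L$ linear label predictors and coupling them through a hinge loss. Their first-order adaptive label thresholding algorithm (FALT) applies online gradient descent to this loss, and their second-order algorithm (SALT) applies diagonal AdaGrad. Their main theoretical result is a pair of regret bounds, Theorems 1 and 2 of [1]. We prove both.

The existing arguments do more work than these statements require. For FALT, the step specific to the problem is a gradient bound independent of $L$, which [1] obtains by computing the norm in three cases. For SALT, [1] goes through the general analysis of mirror descent and imports a lemma from [3]. Shorter treatments of AdaGrad exist [5, 6, 7], but they still divide the regret into two sums and estimate them by different means.

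This paper makes the following contributions.

1. We write the subgradient in terms of two probability vectors. The gradient bound becomes immediate, including on rounds where all labels or no labels are relevant.
2. We prove the SALT bound from one scalar identity and one estimate of its right-hand side.
3. We show that the FALT bound is attained, and that the assertion in [1] that SALT has sub-linear regret needs an additional hypothesis. Neither fact is used in the two proofs.

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 gives the gradient representation and the two theorems. Section 5 treats kernels, Section 6 compares the proofs with existing ones, and Section 7 concludes. The proofs are in the appendices.

## 2. Related work

**Online learning.** Linearizing the loss and expanding the squared distance to the comparator is the argument of Zinkevich [2], and we use it unchanged. AdaGrad is due to Duchi et al. [3] and to McMahan and Streeter [4]. Its analysis one coordinate at a time comes from Streeter and McMahan [5] and is the one presented by Orabona [6]. That analysis combines summation by parts with an inequality of Auer et al. [9, Lemma 3.5].

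The most compact version we know is in Ou and Wang [7, Appendix E.2]. It handles the gradient sum by factoring a difference of squares, a standard device that we also use. Bansal and Gupta [8, Section 2.2] analyze strongly convex losses with a potential that weights the squared distance by the inverse of the previous step size. Our potential for SALT has the same form.

Orabona and Pál [10, Theorem 3] showed that unconstrained AdaGrad can have regret of order $T^{3/2}$ on linear losses. Appendix C carries this phenomenon over to the loss of [1]. It keeps the accumulator bounded by using gradients of size $T^{-1/2}$, as is also done in [7, Theorem 3.8].

**Multi-label learning.** Treating the threshold as an artificial label goes back to calibrated label ranking [11]. In multi-class learning, updates that move a unit of mass between labels are familiar from Crammer and Singer [12]. Our representation combines these two ideas. We have not seen it stated for the loss of [1].

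## 3. Notation and problem setting

Write $[n]=\{1,\dots,n\}$. On round $t\in[T]$ the learner holds a matrix $W_t=[w_t^{(1)},\dots,w_t^{(L+1)}]\in\mathbb R^{d\times(L+1)}$, starting from $W_1=0$. It receives $x_t\in\mathbb R^d$ and predicts the labels $i\in[L]$ with $x_t^\top w_t^{(i)}>x_t^\top w_t^{(L+1)}$. It then sees the relevant set $Y_t\subseteq[L]$, whose complement in $[L]$ is $\bar Y_t$.

A matrix $W$ with scores $z=W^\top x_t$ incurs the loss

$$
f_t(W)=\frac1{|Y_t|}\sum_{i\in Y_t}\max\{0,\,1-z_i+z_{L+1}\}+\frac1{|\bar Y_t|}\sum_{i\in\bar Y_t}\max\{0,\,1+z_i-z_{L+1}\}. \tag{1}
$$

As in [1, Appendix A], an empty label set contributes nothing, so we read $0/0$ as $0$. The regret against a matrix $U=[u^{(1)},\dots,u^{(L+1)}]$ is

$$
\mathrm{Regret}_T(U)=\sum_{t=1}^T\bigl(f_t(W_t)-f_t(U)\bigr).
$$

The theorems of [1] take $U$ to be a minimizer of $\sum_t f_t$. Here $U$ is arbitrary. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean norm.

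## 4. The proposed analysis

### 4.1. The gradient of the thresholding loss

Let $A_t\subseteq Y_t$ and $B_t\subseteq\bar Y_t$ consist of the labels whose hinge in (1) is positive at $W_t$. Both algorithms of [1] use the matrix $\nabla_t$ with columns

$$
\nabla_t^{(i)}=\begin{cases}
-x_t/|Y_t|, & i\in A_t,\\
x_t/|\bar Y_t|, & i\in B_t,\\
\bigl(|A_t|/|Y_t|-|B_t|/|\bar Y_t|\bigr)\,x_t, & i=L+1,\\
0, & \text{otherwise.}
\end{cases}
$$

In (1), replace each maximum by its second argument if $i\in A_t\cup B_t$, and by $0$ otherwise. The result is an affine function with gradient $\nabla_t$ that lies below $f_t$ and equals it at $W_t$. Hence

$$
\mathrm{Regret}_T(U)\le\sum_{t=1}^T\langle\nabla_t,W_t-U\rangle. \tag{2}
$$

Now define two probability vectors on $[L+1]$:

- $p_t$ puts mass $1/|Y_t|$ on each label in $A_t$ and all remaining mass on $L+1$;
- $q_t$ puts mass $1/|\bar Y_t|$ on each label in $B_t$ and all remaining mass on $L+1$.

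The last entry of $q_t-p_t$ is $|A_t|/|Y_t|-|B_t|/|\bar Y_t|$, so the threshold column obeys the same formula as the label columns:

$$
\nabla_t=x_t(q_t-p_t)^\top,\qquad \|q_t-p_t\|^2\le\|q_t\|^2+\|p_t\|^2\le2. \tag{3}
$$

The inequalities hold because probability vectors have nonnegative inner product and norm at most $1$.

### 4.2. The first-order algorithm (FALT)

Given $\eta>0$, FALT sets $W_{t+1}=W_t-\eta\nabla_t$.

**Theorem 1** ([1, Theorem 1]). *Suppose that $\|x_t\|\le R$ for all $t\in[T]$. For every $U\in\mathbb R^{d\times(L+1)}$, FALT satisfies*

$$
\mathrm{Regret}_T(U)\le\frac{\|U\|_F^2}{2\eta}+\eta R^2T.
$$

*In particular, the choice $\eta=\|U\|_F/(R\sqrt{2T})$ gives $\mathrm{Regret}_T(U)\le\sqrt2\,R\|U\|_F\sqrt T$.*

**Remark 1.** The bound is attained. Take $L=2$, $d=T$ and $Y_t=\{1\}$, and let $x_t$ be $R$ times the $t$-th standard basis vector. Then $W_t^\top x_t=0$, so FALT loses $2$ on every round. The matrix $U=[\mathbf 1,-\mathbf 1,\mathbf 0]/R$ has zero loss and norm $\sqrt{2T}/R$. Both sides of the tuned bound therefore equal $2T$.

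### 4.3. The second-order algorithm (SALT)

Given $\eta,\delta>0$, SALT uses a separate step size for each column $i\in[L+1]$ and row $j\in[d]$:

$$
w_{t+1,j}^{(i)}=w_{t,j}^{(i)}-\frac{\eta\,\nabla_{t,j}^{(i)}}{\delta+s_{t,j}^{(i)}},\qquad
s_{t,j}^{(i)}=\Bigl(\sum_{k=1}^t\bigl(\nabla_{k,j}^{(i)}\bigr)^2\Bigr)^{1/2}. \tag{4}
$$

This is the closed-form update of [1] written entry by entry. The number $s_{t,j}^{(i)}$ is also denoted there by $\|G_{1:t,j}^{(i)}\|_2$.

**Theorem 2** ([1, Theorem 2]). *For every sequence of examples and every $U\in\mathbb R^{d\times(L+1)}$, SALT satisfies*

$$
\mathrm{Regret}_T(U)\le\Bigl(\frac Q{2\eta}+\eta\Bigr)\sum_{i=1}^{L+1}\sum_{j=1}^d s_{T,j}^{(i)}+\frac{\delta}{2\eta}\|U\|_F^2,
$$

*where $Q=\max_{i\in[L+1],\,t\in[T]}\|w_t^{(i)}-u^{(i)}\|_\infty^2$.*

**Remark 2.** If $\|x_t\|\le R$, then (3) and the Cauchy–Schwarz inequality bound the double sum by $R\sqrt{2d(L+1)T}$. Also $\|U\|_F^2\le d(L+1)Q$, since $W_1=0$. Thus the regret is $O(\sqrt T)$ whenever $Q$ stays bounded.

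Remark 2 of [1] calls the bound sub-linear without a condition on $Q$, but some condition is needed. For any fixed $\eta,\delta>0$, Appendix C gives sequences with $\|x_t\|\le1$ on which SALT has regret $\Omega(T^{3/2})$. Theorem 2 itself is unaffected.

## 5. Extension to kernelized FALT

Let $\mathcal K$ be a Mercer kernel with feature map $\phi$ into a real Hilbert space. Kernelized FALT replaces $x_t$ by $\phi(x_t)$ and takes the columns of $W_t$ in that space, with $\langle W,U\rangle=\sum_i\langle w^{(i)},u^{(i)}\rangle$. Section 4.1 and Appendix A use only inner products, and $p_t,q_t$ remain probability vectors on $[L+1]$. The same proof therefore gives Theorem 1 whenever $\mathcal K(x_t,x_t)\le R^2$ for all $t$.

## 6. Comparison with existing proofs

**Theorem 1.** The telescoping step is the classical one, and we do not shorten it. The saving is in the estimate $\|\nabla_t\|_F^2\le2R^2$, which general results on gradient descent take as a hypothesis. Bounding the relevant, irrelevant and threshold columns separately gives only $3R^2$. To reach $2R^2$, [1] distinguishes three cases, computes the norm, and combines the resulting terms through an absolute value. Equation (3) replaces all of this.

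**Theorem 2.** The table lists the steps used by each approach.

| Step | Proof in [1] | Direct analysis [5, 6, 7] | Appendix B |
|---|---|---|---|
| Optimality inequality and Fenchel–Young inequality | yes | no | no |
| Matrix norms and a trace bound | yes | no | no |
| Expansion of a square | yes | yes | yes |
| Summation by parts | yes | yes | no |
| Separate estimate of the gradient sum | cited from [3] | yes | no |

The direct analysis, as usually written, also bounds the initial distance by the largest distance. For SALT this gives $\delta d(L+1)Q$ in place of $\delta\|U\|_F^2$, so the initial term must be tracked separately to recover Theorem 2. In Appendix B the correct term is the initial value of the potential.

The direct analysis is already short, and the gain over it is modest. We use its algebraic ingredients, but apply them before summing, where one factorization replaces its two separate estimates.

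## 7. Conclusion

Each regret bound of [1] follows by summing a single line. For FALT, the constant comes from the distance between two probability vectors. For SALT, the linearized regret of a round plus the change in potential is at most a fixed multiple of the growth of the accumulator. It would be useful to identify natural conditions on the data that keep $Q$ bounded, since these would give SALT a sub-linear guarantee that can be checked before it is run.

## Appendix A. Proof of Theorem 1

*Proof.* Expanding $\|W_t-U-\eta\nabla_t\|_F^2$ and using (3) gives

$$
2\eta\langle\nabla_t,W_t-U\rangle+\|W_{t+1}-U\|_F^2-\|W_t-U\|_F^2=\eta^2\|x_t\|^2\|q_t-p_t\|^2\le2\eta^2R^2.
$$

Sum over $t\in[T]$ and drop $\|W_{T+1}-U\|_F^2\ge0$. By (2) and $W_1=0$, we get $2\eta\,\mathrm{Regret}_T(U)\le\|U\|_F^2+2\eta^2R^2T$. This is the first bound, and substituting the stated $\eta$ gives the second. ∎

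The tuned step size degenerates only if $R=0$, when every loss is constant, or if $U=0$, when $\eta=0$ and $W_t=U$ throughout. The regret is zero in both situations.

## Appendix B. Proof of Theorem 2

*Proof.* Fix an entry $(i,j)$. Write $g_t=\nabla_{t,j}^{(i)}$, $s_t=s_{t,j}^{(i)}$ with $s_0=0$, and $e_t=w_{t,j}^{(i)}-u_j^{(i)}$. Then (4) says that $e_{t+1}=e_t-\eta g_t/(\delta+s_t)$ and $g_t^2=s_t^2-s_{t-1}^2$.

Put $P_t=(\delta+s_{t-1})e_t^2$. Squaring the update gives $P_{t+1}=(\delta+s_t)e_t^2-2\eta g_te_t+\eta^2g_t^2/(\delta+s_t)$. Hence, for $t\in[T]$,

$$
2\eta g_te_t+P_{t+1}-P_t=(s_t-s_{t-1})\Bigl(e_t^2+\eta^2\,\frac{s_t+s_{t-1}}{\delta+s_t}\Bigr)\le(s_t-s_{t-1})(Q+2\eta^2),
$$

because $e_t^2\le Q$ and $s_{t-1}\le s_t$.

Sum over $t$. Since $P_{T+1}\ge0$ and $P_1=\delta(u_j^{(i)})^2$, we get $2\eta\sum_tg_te_t\le(Q+2\eta^2)s_T+\delta(u_j^{(i)})^2$. Add this over all entries, divide by $2\eta$ and apply (2). ∎

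## Appendix C. The example in Remark 2

Fix $\eta,\delta>0$. Set $\sigma=\sqrt{\delta/\eta}$, $c=\sigma/(\delta+\sigma)\in(0,1)$ and $n=\lfloor T/2\rfloor$, where $T$ is large enough that $\sigma\le\sqrt n$. Take $d=1$, $L=2$ and $Y_t=\{1\}$. Let $x_t=\sigma/\sqrt n$ for $t\le n$ and $x_t=-1$ for $t>n$.

If $W_t=[w_t,-w_t,0]$, both hinges equal $\max\{0,1-x_tw_t\}$. Then $\nabla_t=[-x_t,x_t,0]$ when $x_tw_t<1$, and $\nabla_t=0$ otherwise. By induction, $W_t$ always has this form, and its first two entries share an accumulator $s_t$. Each nonzero update adds $x_t^2$ to the squared accumulator and $\eta x_t/(\delta+s_t)$ to $w_t$.

In each of the first $n$ rounds, $w_t$ increases by at most $\eta\sigma/(\delta\sqrt n)$. Thus $x_tw_t\le(t-1)/n<1$ for $t\le n$, and all these updates are nonzero. Since $s_t\le\sigma$ in these rounds,

$$
w_{n+1}\ge n\cdot\frac{\eta\sigma}{\sqrt n\,(\delta+\sigma)}=\eta c\sqrt n.
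$$

The $k$-th nonzero update after round $n$ has $s_t\ge\sqrt k$, so it lowers $w_t$ by at most $\eta/\sqrt k$. Let $m=\lfloor c^2n/16\rfloor\le T-n$. As $\sum_{k\le m}k^{-1/2}\le2\sqrt m\le c\sqrt n/2$, we have $w_t\ge\eta c\sqrt n/2$ for $n<t\le n+m$. On each of these rounds SALT loses $2(1+w_t)\ge\eta c\sqrt n$.

All losses are nonnegative, and the zero matrix has total loss $2T$. The regret against the zero matrix, and hence against any minimizer of $\sum_tf_t$, is therefore at least

$$
m\eta c\sqrt n-2T=\Omega(T^{3/2}).
$$

## References

[1] T. Zhai, H. Tang, H. Wang, Adaptive label thresholding methods for online multi-label classification, arXiv:2112.02301 (2021).

[2] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proceedings of the 20th International Conference on Machine Learning (ICML), 2003, pp. 928–936.

[3] J. C. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011) 2121–2159.

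[4] H. B. McMahan, M. Streeter, Adaptive bound optimization for online convex optimization, in: Conference on Learning Theory (COLT), 2010, arXiv:1002.4908.

[5] M. Streeter, H. B. McMahan, Less regret via online conditioning, arXiv:1002.4862 (2010).

[6] F. Orabona, Online learning: A modern introduction using convex optimization, arXiv:1912.13213.

[7] W. Ou, X. Wang, Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds, arXiv:2609.32729 (2026).

[8] N. Bansal, A. Gupta, Potential-function proofs for first-order methods, arXiv:1712.04581 (2017).

[9] P. Auer, N. Cesa-Bianchi, C. Gentile, Adaptive and self-confident on-line learning algorithms, J. Comput. Syst. Sci. 64 (1) (2002) 48–75.

[10] F. Orabona, D. Pál, Scale-free online learning, arXiv:1601.01974 (2016).

[11] J. Fürnkranz, E. Hüllermeier, E. Loza Mencía, K. Brinker, Multilabel classification via calibrated label ranking, Mach. Learn. 73 (2) (2008) 133–153.

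[12] K. Crammer, Y. Singer, Ultraconservative online algorithms for multiclass problems, J. Mach. Learn. Res. 3 (2003) 951–991.
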